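\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathscr E}
\newcommand{\m}{\mathfrak m}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1.} \textit{(#2)}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[CBO without an active subspace]{Consensus-based optimization in Hilbert spaces without an active subspace}
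\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove global convergence of mean-field Consensus-Based Optimization in a separable Hilbert space, driven by an arbitrary injective trace-class noise. The theorem of Huang and Kouhkouh confines the noise, the initial law and the minimizer to one finite-dimensional subspace. We remove this restriction with no additional assumption on the objective. The minimizer may be any point of the space, and the initial law may be any non-Dirac law that is compactly supported, or Gaussian with covariance dominated by a multiple of that of the noise. We also identify the exact decay rate in the low-temperature limit. Every non-Dirac initial law with finite second moment is allowed if the objective has two-sided power growth at its minimizer. A counterexample shows that these two hypotheses cannot both be dropped. The guarantees carry over to large finite particle systems.
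\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} minimizes a function using only its values. A swarm of particles drifts toward a Gibbs-weighted average of their positions, and each particle is perturbed by a noise proportional to its distance from that average.

In $\mathbb R^d$, Fornasier, Klock and Riedl \cite{FKR} proved that the mean-field dynamics reach any prescribed accuracy at a rate arbitrarily close to $2\lambda-d\sigma^2$, where $\lambda$ and $\sigma$ are the drift and noise intensities. They assume that the minimizer lies in the support of the initial law. For $d\ge2$, this support condition has been removed through positivity results, by Fornasier and Sun \cite{FS} for smooth initial densities and by Sun \cite{Sun} for measure data. Infinite time horizons have been treated for modified dynamics \cite{HKS,FHKM}.

Much less is known in infinite dimensions. Khatab and Totzeck \cite{KT} proposed an algorithm in Sobolev spaces based on Gaussian processes. Huang and Kouhkouh \cite{HK} formulated CBO as a McKean--Vlasov equation in a Hilbert space and proved a global convergence theorem \cite[Theorem 3.6]{HK}, which is the starting point of this paper. They assume that a finite-dimensional \emph{active subspace} $V$ contains the minimizer and carries the initial law, and they project the noise onto $V$. The process therefore never leaves $V$, and the estimates depend on the smallest eigenvalue of the noise covariance on $V$. Herty, Huang and Kouhkouh \cite{HHK} then analyzed a time-discrete particle scheme with common noise. Their consensus estimates are uniform in $\dim V$, but their optimization guarantee concerns the minimum over $V$ and requires well-prepared data. We know of no global convergence theorem for CBO dynamics that explore infinitely many directions.

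We give such a theorem for the problem
\[
\text{find } x^*\in\argmin_{x\in H}\En(x),
\]
where $H$ is a real separable Hilbert space with $2\le\dim H\le\infty$, and $\En$ need be neither convex nor smooth.

\subsection{Motivation}
The solution of a problem posed in a function space usually has infinitely many nonzero coefficients in a basis chosen in advance. The following two classes of problems are covered by our results, after subtracting the minimal value from the objective.

\smallskip\noindent\textbf{Example 1} (Linear-quadratic problems). Tikhonov regularization and linear-quadratic control lead to $\|Ax-y\|^2+\vartheta\|x\|^2$, with $A$ a bounded operator and $\vartheta>0$. This functional has two-sided quadratic growth at its minimizer.

\smallskip\noindent\textbf{Example 2} (Nonlinear inverse problems). Consider $\|\mathcal G(x)-y\|+\vartheta\|x\|^2$, where $\mathcal G:H\to H$ is Lipschitz and weakly sequentially continuous, and suppose that the minimizer is unique. Both terms are weakly lower semicontinuous. Hence minimizing sequences converge weakly, their norms converge, and so they converge strongly. This gives Assumption \ref{ass:min} below. The functional may be non-convex, and it may grow linearly in some directions and quadratically in others.

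\subsection{Model Formulation}
\subsubsection{The dynamics}
For $\lambda,\sigma,\alpha>0$ we study
\begin{equation}\label{eq:cbo}
\begin{gathered}
\dd X_t=-\lambda\big(X_t-\m_\alpha(\mu_t)\big)\,\dd t+\sigma\|X_t-\m_\alpha(\mu_t)\|\,\dd W^Q_t,\qquad X_0=\xi,\\
\mu_t=\mathrm{Law}(X_t),\qquad
\m_\alpha(\mu)=\frac{\int_H x\,e^{-\alpha\En(x)}\mu(\dd x)}{\int_H e^{-\alpha\En(x)}\mu(\dd x)}.
\end{gathered}
\end{equation}
The initial condition $\xi$ is $\mathcal F_0$-measurable. Its law $\mu_0$ belongs to the space $\mathscr P_2(H)$ of laws with finite second moment, which carries the Wasserstein distance $\mathcal W_2$.

\subsubsection{The noise}
The process $W^Q$ is a $Q$-Wiener process for the filtration $(\mathcal F_t)$. The operator $Q$ is symmetric, positive, injective and of trace class. We fix an orthonormal basis with $Q\e_k=q_k\e_k$ and write
\[
\|y\|_Q^2=\sum_k q_k^{-1}\langle y,\e_k\rangle^2\in[0,\infty]
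\]
for the Cameron--Martin norm. We assume nothing about the decay of $(q_k)$ beyond summability, and $\|x^*\|_Q=\infty$ is allowed. The model of \cite{HK} is \eqref{eq:cbo} with $(H,Q)$ replaced by $(V,\mathsf P_VQ\mathsf P_V)$, where $\mathsf P_V$ is the orthogonal projection onto $V$.

\subsection{Analytical Challenges and Main Contributions}
The proofs in \cite{FKR,HK} bound the mass near $x^*$ from below, uniformly over all bounded paths of the consensus point. In infinite dimensions no such bound holds. A bounded path can push the swarm by a fixed amount along $\e_k$, and the probability that the noise undoes this displacement vanishes as $k\to\infty$. Since the consensus path depends on $\alpha$, one must rule out that it moves along higher and higher modes as $\alpha\to\infty$. Our contributions are the following.

\begin{enumerate}[leftmargin=2em]
\item \textbf{Global convergence in the whole space} (Theorem \ref{thm:main}). Let $\En$ satisfy the assumptions of \cite{HK}, and let $\mu_0$ be non-Dirac. Suppose that $\xi$ is a compactly supported variable plus a Gaussian, possibly zero, whose covariance is at most a multiple of $Q$. Then, for all $\lambda,\sigma,t>0$,
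\[
\m_\alpha(\mu_t)\to x^*,\qquad
\E\|X_t-x^*\|^2\to e^{-(2\lambda-\sigma^2\Tr Q)t}\,\E\|\xi-x^*\|^2\qquad(\alpha\to\infty),
\]
locally uniformly in $t$. Two initial atoms, placed anywhere, are enough. Mean-square decay thus holds exactly when $2\lambda>\sigma^2\Tr Q$, whereas \cite{HK} obtains the rate $\lambda/2$ for $\lambda>\sigma^2\Tr(\mathsf P_VQ\mathsf P_V)$. If $\En$ has two-sided power growth at $x^*$, every non-Dirac $\mu_0\in\mathscr P_2(H)$ is allowed.

\item \textbf{An infinite-dimensional obstruction} (Theorem \ref{thm:counter}). If $\dim H=\infty$, then for every $Q,\lambda,\sigma$ there are an admissible objective and a boundedly supported $\mu_0$, with $x^*\in\supp\mu_0$, for which convergence fails. So the theorem of \cite{HK} becomes false if one simply sets $V=H$.

\item \textbf{Finitely many particles} (Theorem \ref{thm:particles}). We prove a qualitative mean-field limit in $H$ and deduce global convergence for large swarms.
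\end{enumerate}

The idea behind (1) is that the Gibbs weights can displace the swarm along high modes only by selecting unlikely realizations of the noise. We show that the displacement can be undone at a comparable cost in probability. This gives a linear Gr\"onwall inequality for the free energy $-\alpha^{-1}\log\E e^{-\alpha\En(X_t)}$.

\subsection{Organization}
\textbf{Section \ref{sec:wp}} treats well-posedness and bounds that are uniform in $\alpha$. \textbf{Section \ref{sec:conv}} proves convergence, and \textbf{Section \ref{sec:counter}} gives the counterexample. \textbf{Section \ref{sec:part}} concerns the particle system. \textbf{Appendix \ref{app}} states the classical facts (F1)--(F4) on Wiener processes that we use.

\section{Well-Posedness Analysis}\label{sec:wp}

The following is \cite[Assumption 2.1]{HK}, with one exponent $p$ throughout. It is in force in the rest of the paper.

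\begin{assumption}[Regularity and growth]\label{ass:obj}
We have $\En\ge0$, and there are $p\ge1$ and $L_0,c_0,R_0>0$ such that $\En(x)\ge c_0\|x\|^p$ for $\|x\|>R_0$ and
\[
|\En(x)-\En(y)|\le L_0(1+\|x\|^{p-1}+\|y\|^{p-1})\|x-y\|\qquad\forall\,x,y\in H.
\]
\end{assumption}

\subsection{The Consensus Point}
Estimates of the next kind are standard; compare \cite{CCTT,GHV} and \cite[Lemma 2.7]{HK}. Put $|\mu|_2=\mathcal W_2(\mu,\delta_0)$.

\begin{lemma}[Growth and stability]\label{lem:m}
There is a constant $C$, depending only on $\En$, such that
\[
\|\m_\alpha(\mu)\|\le C(1+|\mu|_2),\qquad \int_H e^{-\alpha\En}\dd\mu\ge\tfrac12e^{-C\alpha(1+|\mu|_2^p)}.
\]
For fixed $\alpha$, the map $\m_\alpha$ is $\mathcal W_2$-Lipschitz on bounded subsets of $\mathscr P_2(H)$.
\end{lemma}

\begin{proof}
The ball of radius $2|\mu|_2$ about $0$ has mass at least $1/2$, and on it $\En\le b:=C(1+|\mu|_2^p)$. This gives the second bound. Outside a ball of radius $C'(1+|\mu|_2)$ we have $\En\ge b$, so the normalized weight is at most $2$ there. This gives the first bound. The local Lipschitz constants of $e^{-\alpha\En(x)}$ and $xe^{-\alpha\En(x)}$ at $x$ are at most $C_\alpha(1+\|x\|^p)e^{-\alpha\En(x)}$, which is bounded. Hence the numerator and denominator of $\m_\alpha$ are $\mathcal W_2$-Lipschitz, and the last claim follows.
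\end{proof}

\begin{theorem}[Well-posedness]\label{thm:wp}
For all $\lambda,\sigma,\alpha,T>0$, equation \eqref{eq:cbo} has a unique strong solution in $L^2(\Omega;C([0,T];H))$, and uniqueness in law holds. Moreover $\E\sup_{t\le T}\|X_t\|^2\le C(1+|\mu_0|_2^2)$, with $C$ independent of $\alpha$ and $\mu_0$.
\end{theorem}

\begin{proof}
Replace $\m_\alpha(\mu)$ by $\chi_n(|\mu|_2)\m_\alpha(\mu)$, where $\chi_n$ is a compactly supported Lipschitz function with values in $[0,1]$ that equals $1$ on $[0,n]$. By Lemma \ref{lem:m} the new coefficients are globally Lipschitz. Picard iteration gives a unique solution, whose law is determined by $\mu_0$. The linear growth bound is uniform in $n$ and $\alpha$, so the inequalities of Doob and Gr\"onwall give the moment bound. The cutoff is therefore inactive for large $n$. Conversely, any two solutions of \eqref{eq:cbo} solve the same truncated equation when $n$ is large.
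\end{proof}

\subsection{A Priori Estimates in a Moving Frame}
Write $m_t=\m_\alpha(\mu_t)$ and
\[
a_t=\lambda\int_0^te^{-\lambda(t-r)}m_r\,\dd r,\qquad Z_t=e^{\lambda t}(X_t-a_t),\qquad c_t=e^{\lambda t}(m_t-a_t).
\]
Then $X_t=a_t+e^{-\lambda t}Z_t$ and $\dot a_t=\lambda(m_t-a_t)=\lambda e^{-\lambda t}c_t$. Also $Z_0=\xi$ and
\begin{equation}\label{eq:Z}
\dd Z_t=\sigma\|Z_t-c_t\|\,\dd W_t^Q.
\end{equation}
By (F1), $Z_t=\xi+B_{\tau_t}$ for a $Q$-Wiener process $B$ and the \emph{clock} $\tau_t=\sigma^2\int_0^t\|Z_r-c_r\|^2\dd r$.

Define the \emph{free energy} and the Gibbs probability at time $t$ by
\[
F_t=-\frac1\alpha\log\E e^{-\alpha\En(X_t)}\ge0,\qquad
\frac{\dd\PP^t}{\dd\PP}=e^{\alpha(F_t-\En(X_t))}\le e^{\alpha F_t}.
\]
With $\E^t$ denoting the expectation under $\PP^t$, we have $m_t=\E^tX_t$ and $c_t=\E^tZ_t$. Markov's inequality and the nonnegativity of relative entropy give
\begin{equation}\label{eq:F}
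\E^t\En(X_t)\le F_t\le l-\frac1\alpha\log\PP\big(\En(X_t)\le l\big)\qquad\forall\,l\ge0.
\end{equation}
By Lemma \ref{lem:m} and Theorem \ref{thm:wp}, for each $T$ there is $R\ge1$ such that
\begin{equation}\label{eq:R}
F_t,\ |\mu_t|_2,\ \|m_t\|,\ \|c_t\|,\ \|a_t\|,\ \|\dot a_t\|\ \le R\qquad\forall\,t\le T,\ \alpha\ge1.
\end{equation}
This constant depends on $\mu_0$ only through an upper bound for $|\mu_0|_2$.

\section{Convergence Guarantees}\label{sec:conv}

The next assumption is weaker than the quadratic growth required in \cite{HK}.

\begin{assumption}[Well-posed minimum]\label{ass:min}
There is $x^*\in H$ with $\En(x^*)=0$ such that $\ell(r):=\inf_{\|x-x^*\|\ge r}\En(x)>0$ for every $r>0$.
\end{assumption}

In the proofs we translate so that $x^*=0$. We fix $T$, and $C$ denotes constants depending only on $T,\En,Q,\lambda,\sigma$ and the initial condition. The symbol $o(1)$ refers to $\alpha\to\infty$, uniformly in the times involved, with all other parameters fixed. Splitting $\E^t\|X_t\|$ according to whether $\|X_t\|<r$ gives the usual quantitative Laplace principle (cf.\ \cite{FKR}),
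\begin{equation}\label{eq:laplace}
\|m_t\|\le r+Re^{-\alpha(\ell(r)-F_t)}\qquad\forall\,r>0.
\end{equation}
Our goal is therefore to prove $F_t\to0$. We do this in three stages.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item \textbf{Positivity of mass.} The process $Z$ can follow a Wiener process into any bounded set, whatever the bounded path $c$ may be.
\item \textbf{Propagation of the free energy.} We replay, at a later time $t$, the noise realizations favored by $\PP^s$. A Cameron--Martin shift cancels the drift accumulated in between.
\item \textbf{Summation.} We choose a chain of times along which the errors have a small sum.
\end{enumerate}

\subsection{Positivity of Mass}
In the three lemmas of this subsection, $R>0$ is arbitrary and $Z$ solves \eqref{eq:Z} for an arbitrary deterministic continuous path $c$ with $\sup_{[0,T]}\|c\|\le R$. The constants $\kappa>0$ may depend on $R,T,Q,\sigma$, but not on $c$.

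\begin{lemma}[Steering]\label{lem:steer}
Let $\eta,\eps>0$ and let $\K\subset H$ be compact. There is $\kappa>0$ with the following property. Let $0\le s\le t\le T$, let $Z_s=x$ with $\|x\|\le R$, and let $z\in\K$. Suppose that $z=0$, or that the set $\{r\in[s,t]:\|x-c_r\|\ge\eta\}$ has measure at least $\eta$. Then
\[
\PP(\|Z_t-x-z\|\le\eps)\ge\kappa.
\]
\end{lemma}

\begin{proof}
Write $Z_r=x+B_{\tau_r}$, with the clock started at time $s$, and consider the second alternative. After covering $\K$ by finitely many balls and halving $\eps$, we may assume that $z$ is fixed.

\step{1}{Two routes} Take a unit vector $\mathbf n\perp z$. Put $z_\pm=z\pm\eps\mathbf n/2$, and let $I_\pm$ be the segment from $x$ to $x+z_\pm$. Suppose that $y$ is within $2\delta$ of both points $x+\theta_\pm z_\pm$, where $\theta_\pm\in[0,1]$. Comparing components along $\mathbf n$ gives $(\theta_++\theta_-)\eps/2\le4\delta$, and so
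\[
\|y-x\|\le2\delta+8\delta(\|z\|+\eps)/\eps.
\]
Fix $\delta\in(0,\eps/2]$ so that the right side is less than $\eta$. Then one of the segments, say $I_+$, satisfies $\dist(c_r,I_+)>2\delta$ on a subset of $[s,t]$ of measure at least $\eta/2$.

\step{2}{A tube} Put $u_0=\sigma^2\delta^2\eta/2$ and $U=1+u_0+\sigma^2T(2R+\|z\|+\eps)^2$. By (F2), the event
\[
\sup_{u\le U}\|B_u-\min(u/u_0,1)z_+\|<\delta
\]
has positive probability, and so does its analogue for $z_-$. On this event, $Z_r$ is within $\delta$ of $I_+$ as long as $\tau_r\le U$. This forces $\tau_t<U$, and then Step 1 gives $\tau_t\ge u_0$. Hence $\|Z_t-x-z\|\le\delta+\eps/2\le\eps$.

For $z=0$, use the event $\sup_{u\le U}\|B_u\|<\eps$ with $U=1+\sigma^2T(2R+\eps)^2$. No lower bound on $\tau_t$ is needed.
\end{proof}

\begin{lemma}[Compact sets of targets]\label{lem:mass}
Let $Z_0\sim\mu_0$ be non-Dirac, let $h,\eps>0$, and let $\K$ be compact. There is $\kappa>0$ such that $\PP(\|Z_t-z\|\le\eps)\ge\kappa$ for all $z\in\K$ and $t\in[h,T]$. If $0\in\supp\mu_0$, such a bound holds for $z=0$ and all $t\in[0,T]$.
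\end{lemma}

\begin{proof}
Take $x_1\ne x_2$ in $\supp\mu_0$ and put $\eta=\min(\|x_1-x_2\|/4,h/2,\eps/2)$. For one index $i$, we have $\|x_i-c_r\|\ge2\eta$ on at least half of $[0,h]$. Condition on an initial value within $\eta$ of $x_i$, and apply Lemma \ref{lem:steer} with displacement $z-x_i$ and accuracy $\eps/2$. For the last claim, start within $\eps/2$ of $0$ and use displacement $0$.
\end{proof}

For the CBO dynamics with non-Dirac $\mu_0$, take $z=0$ and $\eps$ arbitrarily small. Since $\En$ is Lipschitz on balls and $\|a_t\|\le Rt$, \eqref{eq:F} gives
\begin{equation}\label{eq:start}
F_t\le\En(a_t)+o(1)\le Ct+o(1)\qquad\text{on }[t_0,T].
\end{equation}
This holds for every $t_0>0$, and also for $t_0=0$ if $0\in\supp\mu_0$.

To treat non-compact families of targets, we compare $Z$ with a $Q$-Wiener process $B$. For a closed set $S\subset H$, let
\[
\mathsf p(S,A,s,U)=\PP\Big(\exists\,u\le U:\ B_u\in S\ \text{ and }\int_0^u\frac{\dd r}{(\|B_r\|+A)^2}\le\sigma^2s\Big).
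\]

\begin{lemma}[Replay]\label{lem:replay}
Let $Z_0\sim\mu_0$ be non-Dirac, let $A,h>0$ and $\eps\in(0,1]$, and let $\K$ be compact. There is $\kappa>0$ such that
\[
\PP\big(\dist(Z_t,S+z)\le\eps\big)\ge\frac\kappa U\,\mathsf p(S,A,s,U)
\]
for all closed $S\subset\{\|x\|\le R\}$, all $z\in\K$ and $U\ge1$, and all $s\ge0$ and $t$ with $s+h\le t\le T$.
\end{lemma}

\begin{proof}
We let $\kappa$ decrease from line to line and write $B^1=\langle B,\e_1\rangle$.

\step{1}{Confining the path to a half-space} Let $u^*$ be the first hitting time of the closed set $S'=S+[-2R-1,2R+1]\e_1$. Let $\mathcal B$ be the set of paths with
\[
u^*\le U,\qquad 1+B^1>0\text{ on }[0,u^*],\qquad\int_0^{u^*}\frac{\dd r}{(\|B_r+\e_1\|+A)^2}\le\sigma^2s.
\]
We claim that $\PP(B\in\mathcal B)\ge\kappa\mathsf p/U$, where $\mathsf p=\mathsf p(S,A,s,U)$.

Let $\beta$ be an independent planar Brownian motion, started at $(1,0)$, whose coordinates have variance $q_1$ per unit time. Define $\widetilde B$ by replacing the first coordinate of $B$ with $((B^1)^2+|\beta|^2)^{1/2}-1$. Almost surely, $1+\widetilde B^1>0$ and $\|\widetilde B+\e_1\|\ge\|B\|$ at all times.

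On the event defining $\mathsf p$, let $u\le U$ be the first time at which $B$ hits $S$. Conditionally on $B$, we have $|\beta_u|\le2$ with probability at least $\kappa/U$. In that case $|\widetilde B^1_u-B^1_u|\le2R+1$, so $\widetilde B_u\in S'$ and $\widetilde B\in\mathcal B$. Now apply (F4) at time $u^*\wedge U$, conditionally on the other coordinates:
\[
\kappa\mathsf p/U\le\PP(\widetilde B\in\mathcal B)=\E\big[1+B^1_{u^*};\,B\in\mathcal B\big]\le(3R+2)\,\PP(B\in\mathcal B).
\]
This proves the claim.

\step{2}{Running the path far from $c$} Put $\varrho=(T/(T+h/3))^{1/2}$ and $\Lambda=(R+A+2)/\sqrt{1-\varrho^2}$. By Lemma \ref{lem:mass}, the point $x=Z_{h/3}$ is within $\eps/2$ of $(\Lambda+1)\e_1$ with probability at least $\kappa$. Condition on such an $x$, and write $Z_r=x+B_{\tau_r}$ with the clock started at time $h/3$. If $B\in\mathcal B$, then for all $u\le u^*$ and $r\le T$,
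\begin{equation}\label{eq:far}
\|x+B_u-c_r\|\ge\sqrt{\Lambda^2+\|B_u+\e_1\|^2}-R-1\ge\varrho\|B_u+\e_1\|+A+1.
\end{equation}
Consequently, as long as $\tau_r\le u^*$,
\[
\int_0^{\tau_r}\frac{\dd u}{(\|B_u+\e_1\|+A)^2}\ge\sigma^2\varrho^2(r-h/3).
\]
So the clock reaches $u^*$ no later than $h/3+s/\varrho^2\le t-h/3$. Let $\mathsf t$ be the first time after $h/3$ at which $Z\in x+S'$. By Step 1 and \eqref{eq:far}, with conditional probability at least $\kappa\mathsf p/U$ we have $\mathsf t\le t-h/3$ and $\inf_r\|Z_{\mathsf t}-c_r\|\ge1$.

\step{3}{Returning} On this event $Z_{\mathsf t}=x+y+\zeta\e_1$, with $y\in S$ and $|\zeta|\le2R+1$. This point lies in a fixed ball, and the displacement $z-(\Lambda+1+\zeta)\e_1$ lies in a fixed compact set. Apply the strong Markov property at $\mathsf t$ and Lemma \ref{lem:steer}, with $\eta=\min(1,h/3)$ and accuracy $\eps/2$. With conditional probability at least $\kappa$ we obtain $\|Z_t-y-z\|\le\eps$.
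\end{proof}

\subsection{Propagation of the Free Energy}
In this subsection $\mu_0$ is non-Dirac and the following holds.

\begin{assumption}[Initial law compatible with the noise]\label{ass:init}
We have $\xi=\xi_0+G$, where both terms are $\mathcal F_0$-measurable, $\xi_0$ takes values in a compact set $\K_0$, and $G\sim\mathcal N(0,\Gamma)$ with $0\le\Gamma\le\theta Q$ for some $\theta\ge1$.
\end{assumption}

This covers all compactly supported laws, the laws $\mathcal N(x_0,\theta Q)$ with any $x_0\in H$, and all Gaussian laws on the span of finitely many $\e_k$. We may take $\K_0$ convex. Set
\[
N_t=Z_t-\xi_0,\qquad\hat\tau_t=\theta+\tau_t,\qquad g_t=\E^tN_t,\qquad v_t=\E^t\hat\tau_t\ge1,
\]
so that
\begin{equation}\label{eq:adot}
\dot a_t=\lambda e^{-\lambda t}(\E^t\xi_0+g_t),\qquad\E^t\xi_0\in\K_0.
\end{equation}
We enlarge $R$ in \eqref{eq:R} so that also $\|\xi_0\|\le R$ and $\|g_t\|\le R$. Since $\xi$ has moments of all orders and $\|c\|\le R$, the standard moment estimates for \eqref{eq:Z} bound each moment of $\hat\tau_T$ uniformly in $\alpha$. By dominated convergence, $g$, $v$ and $F$ are continuous in time.

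The next lemma uses the duality argument behind Gaussian transport inequalities \cite{BG}.

\begin{lemma}[Cameron--Martin bound on the drift]\label{lem:CM}
For all $t\le T$, $\ \|g_t\|_Q^2\le2\alpha v_tF_t$.
\end{lemma}

\begin{proof}
For $\phi\in H$, the process $\mathcal M_t=\exp(\langle\phi,N_t\rangle-\frac12\langle Q\phi,\phi\rangle\hat\tau_t)$ is a positive local martingale. We have $\E\mathcal M_0\le1$ because $\Gamma\le\theta Q$. Hence $\E^t\mathcal M_t\le e^{\alpha F_t}$, and Jensen's inequality gives $\langle\phi,g_t\rangle-\frac12v_t\langle Q\phi,\phi\rangle\le\alpha F_t$. Take $\phi=\sum_{k\le n}\langle g_t,\e_k\rangle\e_k/(v_tq_k)$ and let $n\to\infty$.
\end{proof}

\begin{proposition}[One step]\label{prop:step}
Fix $h>0$. Let $s\ge0$ and $s+h\le t\le T$, and suppose that
\[
\lambda\int_s^te^{-\lambda r}g_r\,\dd r=b+b',\qquad\|b\|,\|b'\|\le R,\qquad\|b\|_Q<\infty.
\]
Then, uniformly in $s,t,b,b'$ and with $C$ independent of $h$,
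\[
F_t\le(1+t-s)F_s+\frac{C\|b\|_Q^2}{(t-s)\,\alpha v_s}+C\|b'\|+o(1).
\]
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$ and put $U=e^{\eps\alpha}$. Below, the meaning of ``large $\alpha$'' does not depend on $s,t,b,b'$.

\step{1}{A level set and a range for the clock} For a fixed integer $n>R/\eps$ and large $\alpha$,
\[
\E^s[\hat\tau_s;\hat\tau_s>U]\le e^{\alpha R}U^{-n}\,\E\hat\tau_T^{\,n+1}\le\tfrac14.
\]
Let $D=\{v_s/2\le\hat\tau_s\le U\}$. Then $v_s\le v_s/2+U\PP^s(D)+1/4$, so $\PP^s(D)\ge1/(4U)$. Equivalently,
\[
\int_0^\infty\alpha e^{-\alpha l}\,\PP\big(D\cap\{\En(X_s)\le l\}\big)\,\dd l\ge\tfrac14e^{-\alpha(F_s+\eps)}.
\]
The range $l>R+2$ contributes at most $e^{-\alpha(R+2)}$. So for large $\alpha$ there is $l\in[0,R+2]$ such that $\Sigma=\{\En\le l\}$ satisfies
\[
\PP\big(D\cap\{X_s\in\Sigma\}\big)\ge\frac{e^{-\alpha(F_s-l+\eps)}}{8\alpha(R+2)}.
\]
By coercivity, $\Sigma$ lies in a ball of radius $C$ about $0$.

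\step{2}{Passing to Wiener paths} Let $G'\sim\mathcal N(0,\theta Q-\Gamma)$ be independent of everything else. By (F2), $\PP(\|G'\|\le\eps)>0$. Covering $\K_0$ by finitely many balls of radius $\eps$, we find $x_0\in\K_0$ such that, for large $\alpha$, the event
\[
D'=D\cap\{X_s\in\Sigma,\ \|\xi_0-x_0\|\le\eps,\ \|G'\|\le\eps\}
\]
has probability at least $e^{-\alpha(F_s-l+2\eps)}$.

The variable $G+G'$ has law $\mathcal N(0,\theta Q)$. Join $0$ to it by an independent Brownian bridge on $[0,\theta]$, and continue with the Wiener process given by (F1). This produces a $Q$-Wiener process $B$ with $B_{\hat\tau_r}=N_r+G'$ for all $r\le T$.

Put $A=\max\{2R+1,(2\theta/(\sigma^2h))^{1/2}\}$. On $D'$ we have $\|Z_r-c_r\|\le\|B_{\hat\tau_r}\|+A$. A change of variables then gives
\[
\int_0^{\hat\tau_s}\frac{\dd u}{(\|B_u\|+A)^2}\le\frac\theta{A^2}+\sigma^2s\le\sigma^2(s+h/2).
\]
Moreover, on $D'$ the point $B_{\hat\tau_s}$ belongs to the closed set
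\[
S_0=\big\{y:\ \dist\big(a_s+e^{-\lambda s}(y+x_0),\Sigma\big)\le2\eps\big\}.
\]
Let $\mathcal A\subset C([0,U];H)$ be the closed set of paths $\omega$ for which some $u\in[v_s/2,U]$ satisfies $\omega_u\in S_0$ and $\int_0^u(\|\omega_r\|+A)^{-2}\dd r\le\sigma^2(s+h/2)$. We have shown that
\[
\PP(B\in\mathcal A)\ge e^{-\alpha(F_s-l+2\eps)}.
\]

\step{3}{Shifting and rescaling} The path $\varphi_u=-\min(2u/v_s,1)\,e^{\lambda s}b$ has energy $\int\|\dot\varphi_u\|_Q^2\dd u=2e^{2\lambda s}\|b\|_Q^2/v_s$. Every path in $\mathcal A+\varphi$ realizes the event defining $\mathsf p(S_0-e^{\lambda s}b,A+e^{\lambda T}R,s+h/2,U)$. Brownian scaling gives $\mathsf p(\rho S,\rho A,\cdot,\rho^2U)=\mathsf p(S,A,\cdot,U)$ for $\rho>0$, and $\mathsf p$ is nondecreasing in $A$ and $U$. Set
\[
S=e^{\lambda(t-s)}(S_0-e^{\lambda s}b),\qquad A'=e^{\lambda T}(A+e^{\lambda T}R),\qquad\vartheta=1+t-s.
\]
By (F3),
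\begin{equation}\label{eq:p}
-\frac1\alpha\log\mathsf p(S,A',s+h/2,e^{2\lambda T}U)\le\vartheta(F_s-l+2\eps)+\frac{\vartheta e^{2\lambda T}\|b\|_Q^2}{(t-s)\,\alpha v_s}.
\end{equation}

\step{4}{Replay} By \eqref{eq:adot}, $a_t=a_s+k+b+b'$ with $k\in[0,1]\cdot\K_0$. The point $z=e^{\lambda(t-s)}x_0-e^{\lambda t}k$ lies in a fixed compact set, and $S$ lies in a fixed ball. For $y\in S_0$,
\[
a_t+e^{-\lambda t}\big(e^{\lambda(t-s)}(y-e^{\lambda s}b)+z\big)=a_s+e^{-\lambda s}(y+x_0)+b'.
\]
Thus $\dist(Z_t,S+z)\le\eps$ implies $\dist(X_t,\Sigma)\le\|b'\|+3\eps$, and hence $\En(X_t)\le l+C(\|b'\|+\eps)$. Lemma \ref{lem:replay}, used with the gap $h/2$, together with \eqref{eq:F} and \eqref{eq:p}, gives for large $\alpha$
\[
F_t\le l+\vartheta(F_s-l)+\frac{C\|b\|_Q^2}{(t-s)\,\alpha v_s}+C\|b'\|+C\eps.
\]
Since $l-\vartheta l\le0$ and $\eps$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Summation and Global Convergence}
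If $v$ were constant in time, Lemma \ref{lem:CM} and Proposition \ref{prop:step} with $b'=0$ would give a Gr\"onwall inequality at once. However, we have no useful bound on the growth of $v$ that is uniform in $\alpha$. The next, deterministic, lemma deals with this. When $v$ grows quickly, the new parts of the drift at different times are mostly orthogonal, so their integral is small. The time scale is selected by an energy-increment argument, as in the proof of Szemer\'edi's regularity lemma.

\begin{lemma}[Splitting the drift]\label{lem:split}
Let $M:(-\infty,T]\to(0,\infty)$ be nondecreasing, and let $0\le t_0<T$. Let $y:[t_0,T]\to H$ and $f:[t_0,T]\to[0,R^2]$ be measurable, with $\|y_r\|\le R$ and $\|y_r\|_Q^2\le M_rf_r$. For every integer $n\ge2$ there are $h\in[n^{-2n},1/n]$ and a measurable splitting $y=y'+y''$, with $\|y_r'\|,\|y''_r\|\le\|y_r\|$, such that
\begin{equation}\label{eq:split}
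\|y_r'\|_Q^2\le M_{r-h}\Big(2f_r+\frac{R^2}n\Big),\qquad\sum_i\Big\|\int_{J_i}y''_r\,\dd r\Big\|\le\frac{5RT}{\sqrt n}.
\end{equation}
Here $(J_i)$ is any family of non-overlapping subintervals of $[t_0,T]$ of length at least $h$.
\end{lemma}

\begin{proof}
Let $P(\rho)$ be the orthogonal projection onto the span of the $\e_k$ with $q_k\ge1/\rho$. Then
\[
\|P(\rho)x\|_Q^2\le\rho\|x\|^2,\qquad\|(I-P(\rho))x\|^2\le\|x\|_Q^2/\rho.
\]
Put $P_r^-=P(M_r/n)$ and $P_r^+=P(nM_r)$.

\step{1}{The time scale} Let $h_j=n^{-2j}$ and
\[
\mathcal S_j=\{r\in[t_0,T]:M_r\le2M_{r-h_j}\},\qquad D^j_r=P^-_{r-h_{j+1}}-P^-_{r-h_j}.
\]
The sets $\mathcal S_j$ increase with $j$. For fixed $r$, the $D^j_r$ are mutually orthogonal projections. Therefore
\[
\sum_{j=1}^n\big(R\,\mathbf 1_{\mathcal S_{j+1}\setminus\mathcal S_j}(r)+\|D_r^jy_r\|\big)\le R+\sqrt n\,R,
\]
and some $j\le n$ satisfies
\begin{equation}\label{eq:pigeon}
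R\,|\mathcal S_{j+1}\setminus\mathcal S_j|+\int_{t_0}^T\|D^j_ry_r\|\,\dd r\le\frac{2RT}{\sqrt n}.
\end{equation}
Fix this $j$, put $h=h_j$ and $h'=h_{j+1}$, and call $r$ \emph{fast} if $r\notin\mathcal S_{j+1}$.

\step{2}{The splitting} Set $y_r'=y_r$ on $\mathcal S_j$, $y'_r=0$ on $\mathcal S_{j+1}\setminus\mathcal S_j$, and $y_r'=P^-_{r-h}y_r$ for fast $r$. The first bound in \eqref{eq:split} holds in each case. For fast $r$,
\[
y''_r=D^j_ry_r+(I-P_r^+)y_r+w_r,\qquad w_r:=(P_r^+-P^-_{r-h'})y_r,
\]
and $\|(I-P_r^+)y_r\|\le R/\sqrt n$. Put $w_r=0$ if $r$ is not fast. In view of \eqref{eq:pigeon}, it remains to show that $\|\int_Jw_r\,\dd r\|\le2R|J|/\sqrt n$ whenever $|J|\ge h$.

\step{3}{Almost orthogonality} Let $r'<r$ be fast. If $n^2M_{r'}\le M_{r-h'}$, then $P^+_{r'}\le P^-_{r-h'}$, so $w_{r'}\perp w_r$. Otherwise, either $r'>r-h'$ or $M_{r'}\in(n^{-2}M_{r-h'},M_{r-h'}]$. Two fast times at which the values of $M$ differ by a factor at most $2$ are less than $h'$ apart. Hence the times $r'<r$ with $\langle w_{r'},w_r\rangle\ne0$ have measure at most $(1+\lceil2\log_2n\rceil)h'\le2nh'=2h/n$. It follows that
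\[
\Big\|\int_Jw_r\,\dd r\Big\|^2\le2R^2|J|\,\frac{2h}n\le\frac{4R^2|J|^2}n.\qedhere
\]
\end{proof}

\begin{theorem}[Global convergence]\label{thm:main}
Let $\En$ satisfy Assumptions \ref{ass:obj} and \ref{ass:min}, let $\lambda,\sigma>0$, and let $\mu_0\in\mathscr P_2(H)$ be non-Dirac. Suppose that at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the initial condition satisfies Assumption \ref{ass:init};
\item $\ell_1\|x-x^*\|^\nu\le\En(x)\le\ell_2\|x-x^*\|^\nu$ near $x^*$, for some $\ell_1,\ell_2,\nu>0$;
\item $\dim H<\infty$.
\end{enumerate}
Put $\gamma=2\lambda-\sigma^2\Tr Q$, $E_\alpha(t)=\E\|X_t-x^*\|^2$ and $E_0=\E\|\xi-x^*\|^2$. Then, for all $0<t_0<T$,
\begin{equation}\label{eq:main}
\lim_{\alpha\to\infty}\sup_{t_0\le t\le T}\|\m_\alpha(\mu_t)-x^*\|=0,\qquad
\lim_{\alpha\to\infty}\sup_{0\le t\le T}\big|E_\alpha(t)-E_0e^{-\gamma t}\big|=0.
\end{equation}
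In particular, let $0<\gamma'<\gamma$, $\eps\in(0,E_0)$ and $T_\eps=\frac1{\gamma'}\log(E_0/\eps)$. Then for all sufficiently large $\alpha$,
\[
E_\alpha(T_\eps)\le\eps\qquad\text{and}\qquad\|\m_\alpha(\mu_{T_\eps})-x^*\|^2\le\eps.
\]
If $x^*\in\supp\mu_0$, then $t_0=0$ is allowed in \eqref{eq:main}, and $E_\alpha(t)\le E_0e^{-\gamma't}$ on $[0,T_\eps]$ for all sufficiently large $\alpha$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:goal}
\lim_{\alpha\to\infty}\ \sup_{t_1\le t\le T}F_t=0\qquad\text{for every }t_1\in(0,T).
\end{equation}

\step{1}{Case (a)} Fix $t_0\in(0,t_1)$ and $n\ge2$. Apply Lemma \ref{lem:split} with
\[
y_r=e^{-\lambda r}g_r,\qquad f_r=F_r,\qquad M_r=2\alpha\max\{v_s:t_0\le s\le\max(r,t_0)\}.
\]
Its hypotheses hold by Lemma \ref{lem:CM}. The resulting $h$ may depend on $\alpha$, but $h\ge n^{-2n}$.

Given $t\in[t_0,T]$, we choose times backwards, starting from $t$. If the current time $s'$ is at least $t_0+h$, the next time is a maximum point of $v$ on $[t_0,s'-h]$. Otherwise we stop. After relabeling, we obtain $t_0\le s_0<\dots<s_I=t$ with
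\[
s_0<t_0+h,\qquad s_{i+1}-s_i\ge h,\qquad M_{s_{i+1}-h}=2\alpha v_{s_i},\qquad I\le Tn^{2n}.
\]
Let $b_i$ and $b_i'$ be the integrals of $\lambda y'$ and $\lambda y''$ over $[s_i,s_{i+1}]$. Both have norm at most $R$. By Cauchy--Schwarz and \eqref{eq:split},
\[
\frac{\|b_i\|_Q^2}{(s_{i+1}-s_i)\,\alpha v_{s_i}}\le2\lambda^2\int_{s_i}^{s_{i+1}}\Big(2F_r+\frac{R^2}n\Big)\dd r,\qquad\sum_i\|b_i'\|\le\frac C{\sqrt n}.
\]
Put $F_r^*=\max_{[t_0,r]}F$. Proposition \ref{prop:step}, used with the fixed gap $n^{-2n}$, gives
\[
F_{s_{i+1}}-F_{s_i}\le C\int_{s_i}^{s_{i+1}}\Big(F^*_r+\frac1n\Big)\dd r+C\|b_i'\|+o(1).
\]
The number of steps is bounded independently of $\alpha$. We sum over $i$ and bound $F_{s_0}$ by \eqref{eq:start}. This yields
\[
F_t^*\le C(t_0+n^{-1/2})+C\int_{t_0}^tF_r^*\,\dd r+o(1)\qquad\text{on }[t_0,T],
\]
with $C$ independent of $t_0$ and $n$. By Gr\"onwall's lemma, $\limsup_{\alpha\to\infty}\sup_{[t_1,T]}F\le C(t_0+n^{-1/2})$. Letting $t_0\to0$ and $n\to\infty$ proves \eqref{eq:goal}.

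\step{2}{Cases (b) and (c)} In case (b), after changing $\ell_1$ and $\ell_2$, we have $\ell(r)\ge\ell_1r^\nu$ for $r\le R$ and $\En(x)\le\ell_2\|x\|^\nu$ for $\|x\|\le R$. By \eqref{eq:start}, $F_t\le\ell_2\|a_t\|^\nu+o(1)$ on $[t_0,T]$, for any $t_0>0$.

Let $K=(\ell_2/\ell_1)^{1/\nu}$, $\delta>0$ and $r=K\|a_t\|+\delta$. If $r>R$, then $\|m_t\|\le r$. If $r\le R$, then $\ell(r)-F_t$ is bounded below by a positive constant for large $\alpha$, so \eqref{eq:laplace} gives $\|m_t\|\le r+o(1)$. Since $\delta$ is arbitrary, $\|m_t\|\le K\|a_t\|+o(1)$ on $[t_0,T]$. By the definition of $a_t$,
\[
\|a_t\|\le\lambda Rt_0+\lambda K\int_0^t\|a_r\|\,\dd r+o(1)\qquad\text{on }[0,T].
\]
Gr\"onwall's lemma and $t_0\to0$ give $\sup_{[0,T]}\|a_t\|\to0$. Now \eqref{eq:goal} follows from \eqref{eq:start}.

In case (c), the points $z=-e^{\lambda t}a_t$ lie in a fixed compact ball. By Lemma \ref{lem:mass}, for each $\delta>0$ the probability $\PP(\|X_t\|\le\delta)$ is bounded below on $[t_1,T]$, uniformly in $\alpha$. Then \eqref{eq:F} gives \eqref{eq:goal}.

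\step{3}{Conclusion} If $0\in\supp\mu_0$, then \eqref{eq:start} extends \eqref{eq:goal} to $t_1=0$. The assertions on the consensus point now follow from \eqref{eq:laplace}. By It\^o's formula,
\[
E_\alpha'(t)=-\gamma E_\alpha(t)+2(\lambda-\sigma^2\Tr Q)\langle\E X_t,m_t\rangle+\sigma^2\Tr Q\,\|m_t\|^2.
\]
Hence $|e^{\gamma t}E_\alpha(t)-E_0|\le C\int_0^t\|m_r\|\,\dd r$, which tends to $0$ by dominated convergence. This proves \eqref{eq:main}. It also gives the bound at $T_\eps$, since $E_0e^{-\gamma T_\eps}<\eps$. If $0\in\supp\mu_0$, then for large $\alpha$ we have $C\|m_r\|\le(\gamma-\gamma')E_0$ on $[0,T_\eps]$. Therefore $E_\alpha(t)\le E_0e^{-\gamma t}(1+(\gamma-\gamma')t)\le E_0e^{-\gamma't}$ on that interval.
\end{proof}

\begin{remark}[Comparison and sharpness]
The infinite-dimensional content of the theorem is in (a) and (b). Case (c) is included for comparison, and closely related results are in \cite{FKR,FS,Sun}. With $H=V$ and $\gamma'=\lambda/2$, it recovers \cite[Theorem 3.6]{HK} for $\dim V\ge2$; the proof of that theorem uses $x^*\in\supp\mu_0$ through its positivity lemma.

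By \eqref{eq:main}, neither the rate $\gamma$ nor the condition $\gamma>0$ can be improved. Dirac laws must be excluded because they are stationary. Injectivity of $Q$ cannot be dropped either, because a deterministic component of $\xi$ in $\ker Q$ is conserved.
\end{remark}

\section{A Counterexample}\label{sec:counter}

We now show that convergence can fail when none of (a), (b), (c) holds. Let $\dim H=\infty$, write $x_k=\langle x,\e_k\rangle$, and set
\begin{equation}\label{eq:bad}
\En(x)=\|x\|^2+\sup_k\psi(x_{2k-1},x_{2k}),\qquad\psi(u,w)=\frac{(|u|-|w|)^2}{\sqrt{u^2+w^2}},\quad\psi(0,0)=0.
\end{equation}
The function $\psi\ge0$ is homogeneous of degree one and Lipschitz on the unit circle, so it is globally Lipschitz. Hence $\En$ satisfies Assumption \ref{ass:obj} with $p=2$. It also satisfies $\En(x)\ge\|x\|^2$, which gives the quadratic growth at $x^*=0$ required in \cite{HK}.

\begin{theorem}[Failure for general initial laws]\label{thm:counter}
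Let $\En$ be given by \eqref{eq:bad}, and let $\lambda,\sigma>0$. There are a non-Dirac law $\mu_0$, with bounded support containing $x^*=0$, and a sequence $\alpha_j\to\infty$ with the following property. For large $j$, the solution with $\alpha=\alpha_j$ satisfies
\[
\|\m_{\alpha_j}(\mu_t)\|\ge10^{-8}\quad\text{and}\quad\|\E X_t\|\ge10^{-8}\qquad\forall\,t\in[1/\lambda,j/\lambda].
\]
Moreover, $\liminf_{j\to\infty}\inf_{0\le t\le j/\lambda}E_{\alpha_j}(t)>0$.
\end{theorem}

\begin{proof}
For each $j$ we place a small part of the initial mass in a plane where the noise is negligible at the inverse temperature $\alpha_j$. This part pulls the whole swarm away from $0$.

\step{1}{Construction} We shall choose integers $k_1<k_2<\cdots$ and numbers $\delta_j\in(0,2^{-j}]$. Put $\f_j=\e_{2k_j-1}$, $\f_j'=\e_{2k_j}$ and $d_j=\sum_{i\ge j}\delta_i\f_i$, and let
\[
\xi=d_J+\zeta(\f_J+\varsigma\f_J').
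\]
Here $J\ge1$, $\zeta$ and $\varsigma$ are independent, $\PP(J=j)=\delta_j$ for $j\ge2$, $\zeta$ is uniform on $[0,1]$, and $\varsigma$ is a uniform sign. Then $\|\xi\|\le3$ and $0\in\supp\mu_0$. Let $R_j\ge3$ be a constant for which \eqref{eq:R} holds with $T=j/\lambda$ whenever $\|\xi\|\le3$.

Start with $k_1=1$, $\delta_1=1/2$ and $\eps_1=1$. For $j\ge2$, put $\delta_j=2^{-j-3}\eps_{j-1}$. Let $\kappa_j$ be the constant of Lemma \ref{lem:steer} for
\[
R=R_1,\qquad T=1/\lambda,\qquad\eta=\min(\delta_j,1/(4\lambda)),\qquad\eps=\delta_j^2,
\]
with $\K$ the closed ball of radius $3R_1$ in the span of $\f_1,\dots,\f_{j-1}$. Choose $\alpha_j\ge j$, and define $\eps_j$, so that
\begin{equation}\label{eq:choice}
e^{-\alpha_j\delta_j^2}\le\tfrac12\delta_j^2\kappa_j,\qquad\eps_j=\frac{\delta_j^2e^{-\alpha_jR_j}}{j+2}.
\end{equation}
The expected clock $\E\tau_{j/\lambda}$ is at most a constant $C_j$ that does not depend on $\alpha\ge1$ or on any of our choices. Choose $k_j>k_{j-1}$ with $C_j\sum_{k\ge2k_j-1}q_k\le\eps_j^2/4$. This completes the induction. Note that $\sum_{i>j}\delta_i\le\eps_j/8$.

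\step{2}{Reduction to a plane} Fix $j\ge2$, $\alpha=\alpha_j$ and $t\le j/\lambda$. If $\e_k$ is not one of the $\f_i$, the reflection $x_k\mapsto-x_k$ preserves $\En$, $Q$ and $\mu_0$. By uniqueness in law, $m_t$ and $a_t$ lie in the closed span of the $\f_i$.

Let $P$ be the projection onto the closed span of $\{\f_i,\f_i':i\ge j\}$. Put $b_t=Pa_t+e^{-\lambda t}d_j$ and $\varrho_t=e^{-\lambda t}\zeta\mathbf 1_{J=j}$. Then
\[
PX_t=b_t+\varrho_t(\f_j+\varsigma\f_j')+\Delta_t,\qquad\E\|\Delta_t\|\le\E\|P(Z_t-\xi)\|+4\PP(J>j)\le\eps_j.
\]
Hence $\E^t\|\Delta_t\|\le\delta_j^2/(j+2)$. The vector $\dot b_t=\lambda(Pm_t-b_t)$ is orthogonal to $\f_j'$. Taking $\E^t$ in the last display therefore gives $\|\dot b_t-\lambda\E^t[\varrho_t]\f_j\|\le\lambda\delta_j^2/(j+2)$. Define
\[
\beta_t=\delta_j+\lambda\int_0^t\E^r[\varrho_r]\,\dd r,\qquad Y_t=(\beta_t+\varrho_t)\f_j+\varsigma\varrho_t\f_j'.
\]
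The function $\beta$ is nondecreasing. Since $\|b_0-\delta_j\f_j\|\le\eps_j$, we obtain
\begin{equation}\label{eq:plane}
\|b_t-\beta_t\f_j\|\le\frac{j+1}{j+2}\,\delta_j^2,\qquad\E\|PX_t-Y_t\|\le\delta_j^2,\qquad\E^t\|PX_t-Y_t\|\le\delta_j^2.
\end{equation}

\step{3}{An upper bound for the free energy} Let $t\in[1/(2\lambda),1/\lambda]$, and suppose that $\beta:=\beta_t\le30^{-3}$. The event $\{J=j,\ \beta^{2/3}\le\varrho_t\le2\beta^{2/3}\}$ has probability at least $\delta_j^2$. On it,
\[
\En(Y_t)\le(\beta+\varrho_t)^2+\varrho_t^2+\beta^2/\varrho_t\le14\beta^{4/3}.
\]
For each value of $\zeta$ in this event, the two possible values of $\xi$ are at least $2\delta_j$ apart. One of them is thus at distance at least $\delta_j$ from $c_r$ on at least half of $[0,t]$. Starting from that value, apply Lemma \ref{lem:steer} with $z=-e^{\lambda t}(I-P)a_t\in\K$. By \eqref{eq:plane}, with probability at least $\delta_j^2\kappa_j/2$ the above event occurs and $\|X_t-Y_t\|\le2\delta_j^2$. So \eqref{eq:F} and \eqref{eq:choice} give
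\[
F_t\le14\beta^{4/3}+C\delta_j^2.
\]
Here and in the next step, $C$ is an absolute constant.

\step{4}{Escape} We have $\En(X_t)\ge\beta^2/(\beta+2\varrho_t)-C\|PX_t-Y_t\|$. By Jensen's inequality, \eqref{eq:F}, \eqref{eq:plane} and $\beta\ge\delta_j$,
\[
\frac{\beta^2}{\beta+2\E^t\varrho_t}\le14\beta^{4/3}+C\delta_j^2\le15\beta^{4/3}
\]
for large $j$. Since $\beta\le\beta^{2/3}/30$, this gives $\E^t\varrho_t\ge\beta^{2/3}/60$. Thus $\frac{\dd}{\dd t}\beta_t^{1/3}\ge\lambda/180$ on $[1/(2\lambda),1/\lambda]$, as long as $\beta_t\le30^{-3}$. By monotonicity, $\beta_t\ge360^{-3}>2\cdot10^{-8}$ for $t\ge1/\lambda$.

By \eqref{eq:plane}, both $\langle m_t,\f_j\rangle$ and $\langle\E X_t,\f_j\rangle$ are at least $\beta_t-\delta_j^2$. This proves the first claim. For $t\le1/\lambda$, the martingale property of $Z$ gives $E_{\alpha_j}(t)\ge e^{-2}\E\|\xi-\E\xi\|^2>0$, and the second claim follows.
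\end{proof}

\begin{remark}
By Theorem \ref{thm:main}(a), CBO does minimize \eqref{eq:bad} from any initial law consisting of two atoms. In infinite dimensions, initial mass near the minimizer is therefore neither necessary nor sufficient for convergence.
\end{remark}

\section{The Interacting Particle Model}\label{sec:part}

Let $(\xi^i,W^{Q,i})_{i\ge1}$ be independent copies of $(\xi,W^Q)$. Put $\mu_t^N=\frac1N\sum_{i\le N}\delta_{X_t^i}$, where
\[
\dd X_t^i=-\lambda\big(X_t^i-\m_\alpha(\mu_t^N)\big)\dd t+\sigma\|X^i_t-\m_\alpha(\mu_t^N)\|\,\dd W_t^{Q,i},\qquad X_0^i=\xi^i.
\]
By Lemma \ref{lem:m}, the coefficients are Lipschitz on bounded subsets of $H^N$ and have linear growth. So the system has a unique global strong solution. We use the synchronous coupling with a stopping time that is familiar from the Euclidean case \cite{FKR,GHV}.

\begin{theorem}[Convergence of large swarms]\label{thm:particles}
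For fixed $\alpha$ and $T$, $\sup_{t\le T}\mathcal W_2(\mu_t^N,\mu_t)\to0$ in probability as $N\to\infty$. Under the hypotheses of Theorem \ref{thm:main}, let $\eps>0$ and $0<t_0<T$. Then for every sufficiently large $\alpha$, the probability that
\[
\sup_{t_0\le t\le T}\|\m_\alpha(\mu_t^N)-x^*\|\le\eps\quad\text{and}\quad\sup_{t\le T}\Big|\frac1N\sum_{i=1}^N\|X_t^i-x^*\|^2-E_0e^{-\gamma t}\Big|\le\eps
\]
tends to $1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $\bar X^i$ solve \eqref{eq:cbo} with data $(\xi^i,W^{Q,i})$, and let $\bar\mu^N_t$ be the empirical measure of $\bar X^1_t,\dots,\bar X^N_t$. By the strong law of large numbers, the empirical measure of these paths on the Polish space $C([0,T];H)$ converges almost surely, weakly and with its second moment. Hence $\eta_N=\sup_{t\le T}\mathcal W_2(\bar\mu_t^N,\mu_t)\to0$ almost surely.

Put $D_t=\frac1N\sum_i\|X_t^i-\bar X_t^i\|^2$, and let $\mathsf t$ be the first time at which $D_t+\mathcal W_2^2(\bar\mu_t^N,\mu_t)\ge1$. For $t<\mathsf t\wedge T$, Lemma \ref{lem:m} gives
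\[
\|\m_\alpha(\mu_t^N)-m_t\|^2\le C_\alpha\big(D_t+\min(\eta_N^2,1)\big).
\]
The inequalities of Doob and Gr\"onwall then yield $\E\sup_{t\le T\wedge\mathsf t}D_t\le C_\alpha\E\min(\eta_N^2,1)\to0$. It follows that $\PP(\mathsf t\le T)\to0$, which proves the first claim. The second follows from it, Lemma \ref{lem:m} and \eqref{eq:main}.
\end{proof}

\section{Conclusion}

With injective trace-class noise, CBO finds the global minimizer in the whole Hilbert space, however fast the eigenvalues of the noise decay. This holds for compactly supported and suitable Gaussian initializations with no additional condition on the objective, and for all non-Dirac initializations in $\mathscr P_2(H)$ under two-sided power growth. It can fail otherwise.

As in \cite{HK}, the time horizon is fixed before $\alpha$ is chosen. The proofs give no explicit bound on the required $\alpha$ or $N$. Such bounds, and the behavior as $t\to\infty$ for fixed $\alpha$, are not addressed here.

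\appendix
\section{Classical Facts on Wiener Processes}\label{app}

Below, $B$ denotes a $Q$-Wiener process. For existence, moment bounds and the strong Markov property of equations with Lipschitz coefficients, see \cite{DPZ}.

\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=3em]
\item \emph{Time change.} Let $Z$ solve \eqref{eq:Z} on $[s,T]$, and put $\tau_t=\sigma^2\int_s^t\|Z_r-c_r\|^2\dd r$. On an extension of the probability space there is $B$, independent of $\mathcal F_s$, with $Z_t=Z_s+B_{\tau_t}$. This is the Dambis--Dubins--Schwarz--Knight theorem \cite[Ch.~V, \S1]{RY}, applied to the orthogonal martingales $q_k^{-1/2}\langle Z_t-Z_s,\e_k\rangle$, which all have bracket $\tau$.

\item \emph{Support.} A centered Gaussian measure on a separable Banach space has as its support the closure of its Cameron--Martin space \cite[\S3.6]{Bog}. In particular it charges every ball about $0$. Since $Q$ is injective, the law of $B$ on $[0,U]$ charges every uniform neighborhood of every continuous path starting at $0$.

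\item \emph{Shifts.} Let $\mathcal A$ be a Borel set of paths on $[0,U]$, and let $\varphi$ be absolutely continuous with $\varphi_0=0$ and $\mathcal I=\int_0^U\|\dot\varphi_u\|_Q^2\dd u<\infty$. For $\vartheta>1$,
\[
\PP(B\in\mathcal A+\varphi)\ge\PP(B\in\mathcal A)^\vartheta\exp\Big(-\frac{\vartheta\,\mathcal I}{2(\vartheta-1)}\Big).
\]
Indeed, the Cameron--Martin formula \cite[\S2.4]{Bog} gives $\PP(B\in\mathcal A)=\E[e^{\mathcal Y-\mathcal I/2};B\in\mathcal A+\varphi]$ with $\mathcal Y\sim\mathcal N(0,\mathcal I)$. Now apply H\"older's inequality.

\item \emph{The Bessel process as an $h$-transform.} Let $w$ be a real Brownian motion started at $1$. Let $\tilde w$ be the modulus of a three-dimensional Brownian motion, started on the unit sphere, with the same variance per coordinate. For a bounded stopping time $u$ on path space and a functional $\Phi\ge0$ of the path up to $u$,
\[
\E\Phi(\tilde w)=\E\big[w_u\Phi(w);\ w>0\text{ on }[0,u]\big].
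\]
See \cite[Ch.~VI, \S3, and Ch.~XI, \S1]{RY}.
\end{enumerate}

\end{document}
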